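# Sharp Thresholds for Uniform-Distribution Learning of Homogeneous Linear Threshold Functions with Context-Sensitive Attribute Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson [1] introduced a noise model in which each attribute is flipped at an unknown rate that depends on its value and on the label. Let $p<1/2$ bound the average of the four rates of each attribute. He showed that homogeneous linear threshold functions over the uniform cube can be learned to error $p^2+1/4+\tau$ from two attributes per example, provided that a relevant noise-free attribute is known, and he asked whether this proviso can be removed. This paper answers the question, taking the flips to be independent given the example. With two attributes per example the answer is no: at $p=1/(2\sqrt n)$, no learner does better than guessing. With three, the same error is efficiently achievable for $p$ below an absolute constant. With four or more, it is achievable for every fixed $p<1/6$, and $1/6$ cannot be improved even by an unbounded learner that sees entire examples. For $1/6\le p<1/4$ and $n\ge4$ we determine the optimal error exactly. It is $1/2-\Theta(1/\sqrt n)$, and four attributes again suffice. For $p\ge1/4$ it is $1/2$.

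## 1 Introduction

A homogeneous linear threshold function is a weighted majority vote of $n$ Boolean attributes, with weights of either sign. Much is now known about learning such functions with respect to the uniform distribution when a small fraction of the examples is corrupted. Following Kalai *et al.* [2] and De *et al.* [3], fully polynomial algorithms were given by Chandrasekaran *et al.* [4] and, with nearly optimal error, by Diakonikolas *et al.* [5]. These guarantees do not cover attribute noise [6], which at a constant rate corrupts nearly every example. Work on attribute noise, such as [7–9], has generally assumed that the noise is independent of the example.

Jackson [1] dropped this assumption in his model of *restricted context-sensitive attribute noise* (RCSAN). Each attribute has four noise rates, one for each combination of its own value and the label. Such noise can create a correlation between an attribute and the label, or reverse one. Let $\bar p$ be the largest, over the attributes, of the average of the four rates. Jackson's main RCSAN theorem achieves error $\bar p^2+1/4+\tau$ for any $\bar p<1/2$, looking at only two attributes of each example. However, the learner must be told of an attribute that is noise free and has non-negligible correlation with the target. Jackson asked whether a similar result holds without one. We know of no subsequent progress on this question.

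This paper determines how far the theorem extends. We first show that a learner restricted to two attributes per example can do nothing at noise rate $1/(2\sqrt n)$. Nor is it enough for noise-free attributes to exist. In our second example half of the attributes are noise free, all are relevant, and the rest have rate $O(1/\sqrt n)$, yet such a learner has error $1/2-O(1/\sqrt n)$. We then show that every learner, however many attributes it sees, has advantage $O(1/\sqrt n)$ at rate $1/6$ and no advantage at rate $1/4$.

Our main result is that the last two bounds are exact, and that they are matched in polynomial time with four attributes per example. Below $1/6$ we recover Jackson's error bound with no noise-free attribute. From $1/6$ up to $1/4$ we match the lower bound to within an arbitrary additive $\tau$, for every $n\ge4$. Three attributes suffice below some absolute constant rate, so three is the least number with which constant noise can be tolerated. The algorithms assume that the flips are independent given the example and that a bound on $\bar p$ is known. We do not compute the degree of the polynomial running time of the four-attribute algorithm.

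The results rest on the following observation. Given the label, the off-diagonal covariances of the noisy attributes agree with a matrix of rank one. They determine an attenuated copy of the first-order Fourier coefficients up to one global sign. Recovering a vector in this way is standard in one-factor models (see, e.g., Parisi *et al.* [11]), and label-conditional correlations have been used against attribute noise by Cheraghchi *et al.* [9]. The difficulty is the sign, which separates the target from its negation. We prove that a certain combination of third moments is non-negligible for every homogeneous linear threshold function that is not close to a function of three attributes. Comparing it with the fourth moments reveals the sign. The final conversion of coefficients into a hypothesis is the one used in [1].

## 2 Preliminaries

### 2.1 Fourier Transform

We write the cube as $\{-1,1\}^n$, and $x$ is always uniform on it. For a vector $v$ and a set $S$ of attributes, $v^S\equiv\prod_{i\in S}v_i$. The Fourier coefficients of $f$ are $\hat f(S)\equiv E[f(x)x^S]$. The *distance* between Boolean functions $f$ and $g$ is $\Pr[f\ne g]$. At distance $\epsilon$, corresponding coefficients differ by at most $2\epsilon$.

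The class $\mathcal L_h$ consists of the functions $f(x)=\mathrm{sign}(w\cdot x)$ such that $w\cdot x$ is never zero on the cube. Such an $f$ is odd, so $\hat f(S)=0$ when $|S|$ is even. Put $\alpha_i\equiv\hat f(\{i\})$. Then $\alpha_iw_i\ge0$, and $|\alpha_i|$ is the probability that flipping $x_i$ changes $f$. If $w_i\ge w_j\ge0$, then $\alpha_i\ge\alpha_j$, and exchanging $x_i$ with $x_j$ changes $f$ with probability $(\alpha_i-\alpha_j)/2$. Let $\rho_r$ be the $r$th largest of the $|\alpha_i|$, with $\rho_r=0$ for $r>n$.

Two further quantities are central. For $|T|=3$ and $|S|=4$, define
$$\kappa_T\equiv\hat f(T)+2\alpha^T,\qquad \Lambda_S\equiv\sum_{i\in S}\alpha_i\kappa_{S\setminus i}.$$

We use two published facts. Gotsman and Linial [12] showed that $\sum_i\alpha_i^2\ge1/2$ for $f\in\mathcal L_h$. Blum *et al.* [13] showed that, for any real-valued $g$, the randomized hypothesis $h$ that equals $-1$ with probability $(1-g)^2/(2+2g^2)$ satisfies
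$$\Pr[h\ne f]\le \tfrac12E[(f-g)^2]. \tag{1}$$

Finally, let $\beta_m\equiv E|x_1+\dots+x_m|/m$, so that $\beta_m\le1/\sqrt m$. For even $m\ge2$ we have the standard identities and Wallis bounds
$$\beta_m=\beta_{m+1}=2^{-m}\binom m{m/2},\qquad \frac2{\pi(m+1)}\le\beta_m^2\le\frac2{\pi m}. \tag{2}$$

### 2.2 Learning Models

An RCSAN process specifies a rate for each attribute $i$ and each of the four values of $(x_i,f(x))$. The oracle draws $x$, sets $y=f(x)$, flips each attribute at the applicable rate, and returns the resulting instance $z$ together with $y$. As in the product noise model that RCSAN generalizes, we take the flips to be independent given $x$. Let $\bar p_i$ be the average of the four rates of attribute $i$, and let $\bar p\equiv\max_i\bar p_i$.

The *error* of a possibly randomized hypothesis $h$ is $\Pr[h(x)\ne f(x)]$, measured on noiseless instances. The class is *$\phi$-learnable* if, for every $\delta>0$, error at most $\phi$ can be achieved with probability $1-\delta$. The learner is given a bound $p\ge\bar p$ and nothing else about the process. Our lower bounds are on expected error, so they exclude $\phi$-learnability for every smaller $\phi$. They hold regardless of time and sample size.

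It is convenient to put $X=yx$ and $Z=yz$. Given either label, $X$ is uniform on $f^{-1}(1)$, and so has density $1+f$. Suppose that under label $y$ attribute $i$ has rate $q$ when it agrees with the label and $q'$ when it disagrees. Then
$$E[Z_i\mid x]=a_i^yX_i+b_i^y,\qquad a_i^y=1-q-q',\quad b_i^y=q'-q.$$
We always have $|b_i^y|\le1-a_i^y$, and every pair $(a,b)$ with $a\ge0$ and $|b|\le1-a$ arises from some rates. Also, $(a_i^++a_i^-)/2=1-2\bar p_i$. Writing $c_i\equiv E[Z_i]$, we obtain
$$1-4\bar p\le a_i^y\le1,\qquad |c_i-(1-2\bar p_i)\alpha_i|\le2\bar p_i. \tag{3}$$

### 2.3 Restricted Focus of Attention

A *$k$-RFA* learner, in the sense of Ben-David and Dichterman [10], selects $k$ attributes of each example and sees only those attributes and the label. Define the conditional central moments
$$\mu_S^y\equiv E\Big[\prod_{i\in S}\big(Z_i-E[Z_i\mid y]\big)\,\Big|\,y\Big].$$
Each label has probability $1/2$. By Hoeffding bounds, for constant $k$ a $k$-RFA learner can therefore estimate all $c_i$ and all $\mu_S^y$ with $|S|\le k$ to within $\xi$, in time polynomial in $n$, $1/\xi$ and $\log(1/\delta)$.

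## 3 Lower Bounds

We begin by computing what the learner can observe. Let $u_i^y\equiv a_i^y\alpha_i$. We omit the superscript $y$ when the label is fixed.

**Lemma 1.** *For $f\in\mathcal L_h$, any RCSAN process and either label, $E[Z_i\mid y]=u_i+b_i$. Moreover, for $i\ne j$, $|T|=3$ and $|S|=4$,*
$$\mu_{ij}=-u_iu_j,\qquad \mu_T=a^T\kappa_T,\qquad \mu_S=5u^S-a^S\Lambda_S.$$

*Proof.* We have $E[X_i\mid y]=E[(1+f)x_i]=\alpha_i$, which gives the means. By independence of the flips, for any set $U$,
$$\mu_U=a^U E\Big[(1+f)\prod_{i\in U}(x_i-\alpha_i)\Big]=a^U\Big((-\alpha)^U+\sum_{V\subseteq U,\ |V|\text{ odd}}\hat f(V)(-\alpha)^{U\setminus V}\Big).$$
For $|U|=2$ the last factor is $-\alpha^U$, and for $|U|=3$ it is $\hat f(U)+2\alpha^U$. For $|U|=4$ it is $-3\alpha^U-\sum_{i\in U}\alpha_i\hat f(U\setminus i)=5\alpha^U-\Lambda_U$. □

Thus the covariances do not change when $u$ is negated, and a little noise is enough to disguise the means.

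**Theorem 1.** *(a) For every $n$ and every 2-RFA learner, there are a target in $\mathcal L_h$ and an RCSAN process with $\bar p\le1/(2\sqrt n)$ on which the expected error is at least $1/2$.*

*(b) Let $n\ge6$ with $n\equiv2\pmod4$. For every 2-RFA learner, there are a target in $\mathcal L_h$ with all $|\alpha_i|\ge1/(3\sqrt n)$, and an RCSAN process with $\bar p\le2/\sqrt n$ that leaves half of the attributes noise free, on which the expected error is at least $(1-\beta_n)/2$.*

*Proof.* The distribution of two $\pm1$ variables is determined by their means and covariance. So if two oracles have the same conditional means and covariances, a 2-RFA learner has the same output distribution on both.

(a) Let $m$ be the odd member of $\{n-1,n\}$ and let $\beta=\beta_m$. For $\sigma=\pm1$, take the target $\sigma\cdot\mathrm{sign}(x_1+\dots+x_m)$. Under both labels, give each of these $m$ attributes $a=1/(1+\beta)$ and $b=-\sigma\beta/(1+\beta)$. By Lemma 1 all means are zero and the covariances do not depend on $\sigma$. The errors of any hypothesis on the two targets sum to 1. Finally,
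$$\bar p=\frac{\beta}{2(1+\beta)}\le\frac1{2(\sqrt m+1)}\le\frac1{2\sqrt n}.$$

(b) Split the attributes into halves $P$ and $Q$ of odd size $r=n/2$, with sums $s_P$ and $s_Q$. Let $f=\mathrm{sign}((1+1/n)s_P+s_Q)$. This is the majority function with ties broken by $s_P$. Let $\alpha_P$ and $\alpha_Q$ be the common values of $\alpha_i$ on the two halves. Then $\alpha_P+\alpha_Q=2\beta_n$. By symmetry only the ties contribute to $E[f\cdot(s_P-s_Q)]$, so
$$r(\alpha_P-\alpha_Q)=2\cdot4^{-r}\sum_k|2k-r|\binom rk^2=r\beta_{r-1}^2.$$
The last step telescopes, using $(2k-r)\binom rk^2=r\big[\binom{r-1}{k-1}^2-\binom{r-1}k^2\big]$. By (2),
$$\alpha_P-\alpha_Q\ge\frac4{\pi n}\ge2\beta_n^2\ge2\alpha_P\alpha_Q. \tag{4}$$
Also by (2), $\alpha_Q\ge\sqrt{2/(\pi(n+1))}-2/(\pi(n-2))\ge1/(3\sqrt n)$.

Leave $Q$ noise free. On $P$, under both labels, use $a=\alpha_Q/\alpha_P$ and $b=-2\alpha_Q$. Inequality (4) says that $|b|\le1-a$, so this is an RCSAN process. It has
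$$\bar p=\frac{\alpha_P-\alpha_Q}{2\alpha_P}\le\frac{\beta_{r-1}^2}{2\beta_n}\le\frac2{\sqrt n}.$$
The means are $-\alpha_Q$ on $P$ and $\alpha_Q$ on $Q$, and every covariance is $-\alpha_Q^2$.

Now exchange the two halves and negate the label. This gives a second target $f'$ and a second process, in which $P$ is noise free. The effect on $Z$ is to exchange its halves and negate it, which preserves all means and covariances. But $f'=-f$ except on the ties, which have probability $\beta_n$. So the errors of any hypothesis on $f$ and $f'$ sum to at least $1-\beta_n$. □

The order $1/\sqrt n$ in part (a) is optimal. By (3), $|c_i-\alpha_i|\le4\bar p$. Applying (1) to an estimate of $\sum_ic_ix_i$ therefore gives a 1-RFA learner with error at most $1/4+8n\bar p^2+\tau$.

The next bounds apply to all learners. Like the distribution-free bound of Goldman and Sloan [7], they use indistinguishable *literals*, that is, functions $\pm x_k$.

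**Theorem 2.** *For every learner, even with unrestricted focus of attention, there are a target in $\mathcal L_h$ and an RCSAN process with $\bar p=1/6$ on which the expected error is at least $(1-\beta_n)/2$. With $\bar p=1/4$, the same holds with expected error at least $1/2$.*

*Proof.* Choose $k$ uniformly and take the target $x_k$. Flip attribute $k$ at rate $1/3$ when it agrees with the label. Flip every other attribute at rate $1/3$ when it disagrees with the label. Set the remaining rates to zero, so that every $\bar p_i=1/6$. Given either label, the $Z_i$ are independent with mean $1/3$. The hypothesis $h$ is therefore independent of $k$, and its expected correlation with the target is $E[h(x)\sum_kx_k]/n\le\beta_n$.

For the second claim take the target $\pm x_1$. Give attribute 1 rate $1/2$ in the two contexts that occur, and set all other rates to zero. Then $(z,y)$ is uniform for both targets. □

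One might expect more complicated targets to be confusable at lower rates. The rest of the paper shows that Theorem 2 is exact.

## 4 Properties of $\mathcal L_h$

Our aim in this section is to bound some $\Lambda_S$ away from zero whenever four attributes have non-negligible influence. We first deal with functions of few attributes.

**Lemma 2.** *For $r\ge1$, every $f\in\mathcal L_h$ is within distance $n\rho_{r+1}$ of a member of $\mathcal L_h$ that depends on at most $r$ attributes.*

*Proof.* Assume $r<n$, and let $J$ index the $r$ largest $|\alpha_i|$. Perturb $w$, without changing $f$, so that $\sum_{i\in J}w_ix_i$ never vanishes, and let $g$ be the sign of this sum. Obtain $x'$ from $x$ by flipping all attributes outside $J$. The sum is the average of $w\cdot x$ and $w\cdot x'$, so $f(x)=f(x')$ implies $f(x)=g(x)$. Flipping one attribute at a time gives $\Pr[f(x)\ne f(x')]\le\sum_{i\notin J}|\alpha_i|$. □

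A member of $\mathcal L_h$ depending on at most three attributes is a literal or a majority of three literals. In particular, Lemma 2 with $r=2$ gives
$$\rho_2\le2n\rho_3. \tag{5}$$

**Lemma 3.** *If $f\in\mathcal L_h$ has four, five or six relevant attributes, then $|\Lambda_S|\ge2^{-13}$ for some $S$.*

*Proof.* Since $f$ is an odd function of six attributes, each coefficient of odd order is an average of 32 signs. So $N_U\equiv16\hat f(U)$ is an integer, and so is
$$2^{13}\Lambda_S=32\sum_{i\in S}N_iN_{S\setminus i}+\prod_{i\in S}N_i. \tag{6}$$
We need this integer to be nonzero for some $S$, a property unaffected by permuting and negating attributes. Up to these operations, the classical enumeration of weighted majority games [14, 15] gives exactly 1, 4 and 14 functions with four, five and six relevant attributes. They are listed below, with one digit per weight.

| Weights | $N_1,N_2,\dots$ | Weights | $N_1,N_2,\dots$ |
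|---|---|---|---|
| 411111 | 15, 1, 1, 1, 1, 1 | 11111 | **6, 6, 6, 6**, 6 |
| 522211 | 13, 3, 3, 3, 1, 1 | 31111 | 14, **2, 2, 2, 2** |
| 533211 | 11, 5, 5, 3, 1, 1 | 32211 | 10, **6, 6, 2, 2** |
| 321111 | 11, 5, 3, 3, 3, 3 | 422111 | 12, 4, **4, 2, 2, 2** |
| 433111 | 9, 7, 7, 1, 1, 1 | 432211 | **10, 6**, 4, 4, **2, 2** |
| 543221 | 9, 7, 5, 3, 3, 1 | 332111 | 8, 8, **6, 2, 2, 2** |
| 322211 | 9, 5, 5, 5, 3, 3 | 433221 | 8, **6, 6**, 4, **4, 2** |
| 222111 | 7, 7, 7, 3, 3, 3 | 2111 | 12, 4, 4, 4 |
| 332221 | 7, 7, 5, 5, 5, 1 | 22111 | 8, 8, 4, 4, 4 |
| | | 211111 | 10, 4, 4, 4, 4, 4 |

For the functions on the left, (6) is odd. For the first seven on the right, let $S$ be the positions in bold. The first term of (6) is then divisible by 64 and the second is not. For the other three, let $S$ be the last four relevant attributes.

- For 2111, $N_{234}=4$ and the other triples have $N_T=-4$, so (6) equals 768.
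- For 22111, $N_{345}=-4$ and the other triples in $S$ have $N_T=0$, so (6) equals $-512$.
- For 211111, every triple in $S$ has $N_T=0$, so (6) equals 256. □

Next consider the majority of $m+1$ attributes, for even $m\ge2$. Flipping an attribute changes the function exactly when the other $m$ sum to zero. On this event any two of them have correlation $-1/(m-1)$. So $\hat f(T)=-\beta_m/(m-1)$, and
$$\kappa_T=\frac{\beta_m}{m-1}(G_m-1),\qquad G_m\equiv2(m-1)\beta_m^2. \tag{7}$$
We have $G_{m+2}/G_m=(m+1)^3/((m-1)(m+2)^2)>1$, while $G_6=125/128$ and $G_8=8575/8192$. Hence
$$|G_m-1|\ge3/128\quad\text{for every even }m\ge2. \tag{8}$$
The third moments of majority thus change sign between seven and nine attributes, narrowly missing zero. The following lemma reduces the general case to this fact.

**Lemma 4.** *There is an absolute constant $C$ such that every $f\in\mathcal L_h$ with $\rho_4>0$ has $|\kappa_T|\ge(\rho_4/n)^C$ for some $T$.*

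*Proof.* Suppose not. Then there is a sequence of functions, indexed by $\nu$, with $\max_T|\kappa_T|<\epsilon_\nu^{\,\nu}$, where $\epsilon_\nu\le1/4$ is the value of $\rho_4/n$ for the $\nu$th function.

Call a quantity *negligible* if, for every $C$, its magnitude is at most $\epsilon_\nu^C$ for all large $\nu$. Call it *substantial* if, for some $C$, it is at least $\epsilon_\nu^C$ for all large $\nu$. Write $\approx$ for a negligible difference, uniformly over any attribute indices involved. Positive constants, $1/n$ and $\rho_4$ are substantial. A negligible quantity remains so after taking a fixed root or dividing by a substantial quantity. A nonnegative quantity that is not negligible is substantial on a subsequence. We pass to subsequences freely and take $\nu$ large.

Assume without loss of generality that $1=w_1\ge w_2\ge\dots\ge w_n\ge0$. Then $\alpha_1,\dots,\alpha_4$ are substantial, and $\hat f(T)\approx-2\alpha^T$ for all triples $T$. We will find an even $m$ with $G_m\approx1$, contradicting (8).

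*Case 1: $\max_j\min(\alpha_j,\alpha_1-\alpha_j)$ is negligible.* Let $H=\{j:\alpha_j>\alpha_1/2\}$, which contains $1,\dots,4$, and let $s=\sum_{j\in H}x_j$. Exchanging two attributes in $H$, or flipping one outside $H$, changes $f$ with negligible probability.

Obtain $x'$ from $x$ by randomly permuting $H$ and redrawing the other attributes. This takes at most $n$ exchanges and flips, so $E[f(x)f(x')]\approx1$. Given $s$, the points $x$ and $x'$ are independent and identically distributed. So $\varphi(s)\equiv E[f\mid s]$ satisfies $E[\varphi^2]\approx1$.

The function $\varphi$ is odd and nondecreasing. If $|H|$ were even, then $\varphi(s)$ would vanish with probability at least $1/(n+1)$, which is impossible. So $|H|=m+1$ with $m$ even, and
$$E[f\cdot\mathrm{sign}(s)]=E|\varphi|\ge E[\varphi^2]\approx1.$$
Thus $f$ is at negligible distance from the majority of $H$, and (7) gives $G_m\approx1$.

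*Case 2: for some $j$, both $\alpha_j$ and $\alpha_1-\alpha_j$ are substantial.* Below, $k$ and $l$ denote distinct attributes outside $\{1,j\}$. Put
$$R=\sum_{l\ne1,j}w_lx_l,\qquad \sigma=\mathrm{sign}(R),\qquad d=1-w_j.$$
Since $w\cdot x$ never vanishes, $|R|$ is never $d$ or $2-d$. Define the events
$$A=\{|R|<d\},\qquad D=\{d<|R|<2-d\},\qquad B=A\cup D.$$
On $A$ we have $f=x_1$, and outside $B$ we have $f=\sigma$. On $D$, $f$ is the majority of $x_1,x_j,\sigma$, which equals $(x_1+x_j+\sigma-x_1x_j\sigma)/2$. Hence $\Pr[A]=\alpha_1-\alpha_j$ and $\Pr[D]=2\alpha_j$, and
$$E[1_Ax_kx_l]=\hat f(\{1,k,l\})-\hat f(\{j,k,l\}),$$
$$E[1_Dx_kx_l]=2\hat f(\{j,k,l\}),\qquad E[1_D\sigma x_l]=-2\hat f(\{1,j,l\}).$$
Dividing by the substantial probabilities of $A$ and $D$ gives
$$E[x_kx_l\mid A]\approx E[x_kx_l\mid D]\approx-2\alpha_k\alpha_l,\qquad E[\sigma x_l\mid D]\approx2\alpha_1\alpha_l. \tag{9}$$

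Expanding $R^2$, we get $E[R^2\mid A]\approx E[R^2\mid D]$. But $R^2<d^2$ on $A$ and $R^2>d^2$ on $D$, so $E[1_B|R^2-d^2|]\approx0$. Since $(|R|-d)^2\le|R^2-d^2|$, Markov's inequality provides a negligible $\eta$ such that the event
$$F=B\cap\{\,\big||R|-d\big|>\eta\,\}$$
has probability at most $\eta$.

We use this to constrain the weights. Fix $l$. By (9), at least a third of the points of $D$ have $\sigma x_l=1$. Flipping $x_l$ at such a point changes $R$ to $\sigma(|R|-2w_l)$. The new point is still in $B$, because $d-2<|R|-2w_l<2-d$. Flipping is a bijection and $F$ is negligible, so we can choose the point with neither it nor its image in $F$. Then $|R|$ is within $\eta$ of $d$, and $|R|-2w_l$ is within $\eta$ of $\pm d$. Therefore
$$w_l\le\eta\quad\text{or}\quad|w_l-d|\le\eta\qquad\text{for every }l\ne1,j. \tag{10}$$

If $d$ were negligible, (10) would give $|R|<1$ everywhere, so $B$ would be the whole cube. Then (9) would give $0=E[x_kx_l]\approx-2\alpha_k\alpha_l$, which fails for two indices in $\{2,3,4\}\setminus\{j\}$. So we may assume that $d$ is substantial.

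Let $K$ be the set of $l\ne1,j$ with $|w_l-d|\le\eta$, and let $s=\sum_{l\in K}x_l$. By (10), $|R-ds|\le n\eta$ everywhere. As $s$ is an integer,
$$s=\sigma\quad\text{on }B\setminus F. \tag{11}$$
In particular $|K|$ is odd. Put $H=K\cup\{1\}$, $m=|H|$ and $\lambda=\sum_{i\in H}\alpha_i$. By (11), $E[\sigma s\mid D]\approx1$, and $E[x_ls\mid D]\approx E[x_l\sigma\mid D]$ for $l\in K$. Substituting (9) into these relations gives
$$2\alpha_i(\lambda-\alpha_i)\approx1\qquad\text{for every }i\in H. \tag{12}$$

If $H=\{1,l\}$, then (12) contradicts $\alpha_1+\alpha_l\le E|x_1+x_l|=1$. So $m\ge4$. By (12), every $\alpha_i$ with $i\in H$ is at least $1/(3n)$. Subtracting two instances of (12) gives $(\alpha_i-\alpha_{i'})(\lambda-\alpha_i-\alpha_{i'})\approx0$, and the second factor is substantial. Hence $\alpha_i\approx\lambda/m$ throughout $H$.

It remains to compute $\lambda=E[f\cdot(x_1+s)]$. On $B\setminus F$, either $x_1+s=0$ or $x_1=s=\sigma$, and in the latter case $f=\sigma$. Outside $B$ we have $f=\sigma$ and $|R|>1$, so $s$ is a nonzero integer of sign $\sigma$. Thus $f\cdot(x_1+s)=|x_1+s|$ everywhere outside $F$, and $\lambda\approx m\beta_m$. So $\alpha_i\approx\beta_m$ on $H$, and (12) becomes $G_m\approx1$. □

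**Theorem 3.** *There is an absolute constant $C$ such that every $f\in\mathcal L_h$ with $\rho_4>0$ has $|\Lambda_S|\ge(\rho_4/n)^C$ for some $S$.*

*Proof.* Otherwise there is a sequence of functions for which all $\Lambda_S$ are negligible, in the sense of the preceding proof.

Suppose that $\rho_7$ is negligible. By Lemma 2, $f$ is at negligible distance from some $g\in\mathcal L_h$ with at most six relevant attributes. Since $\rho_4$ is substantial, $g$ has at least four. The quantities $\Lambda_S$ of $g$ are also negligible, contradicting Lemma 3.

So we may assume that $\rho_7$ is substantial. Let $J$ index the seven largest $|\alpha_i|$. We show that $\kappa_T\approx0$ for all $T$, by induction on $q=|T\setminus J|\in\{0,1,2,3\}$. Fix a set $U$ of $q$ attributes outside $J$, and let $W\subseteq J$ have size $4-q$. In the sum defining $\Lambda_{U\cup W}$, the terms with $i\in U$, if any, are negligible by induction. Dividing the remaining terms by $\alpha^W$ gives
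$$\sum_{V\subset W,\ |V|=3-q}\frac{\kappa_{U\cup V}}{\alpha^V}\approx0\qquad\text{for every such }W.$$
For $0\le t\le3$, the inclusion matrix whose rows are the $(t+1)$-subsets of a seven-element set and whose columns are its $t$-subsets has full column rank over the reals [16]. Applying a fixed left inverse shows that every $\kappa_{U\cup V}/\alpha^V$ is negligible, and hence so is $\kappa_{U\cup V}$. This completes the induction and contradicts Lemma 4. □

## 5 Learning $\mathcal L_h$

### 5.1 Four Attributes

We first recover the vectors $u^y$. These are unaffected by the additive part $b^y$ of the noise.

**Lemma 5.** *Let $n\ge4$, $f\in\mathcal L_h$ and $\gamma,\epsilon\in(0,1]$, and suppose that all $a_i^y\ge\gamma$. There is a 4-RFA algorithm that, given $\gamma$, $\epsilon$ and $\delta$, runs in time polynomial in $n$, $1/\gamma$, $1/\epsilon$ and $\log(1/\delta)$, and with probability $1-\delta$ does one of the following:*

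1. *It correctly reports that $f$ is within distance $\epsilon$ of a literal.*
2. *It outputs $u^+$ and $u^-$ to within $\epsilon$ in every coordinate.*

*Proof.* Let $\theta=\gamma\epsilon/(2n)\le1/8$. Estimate every $\mu_S^y$ with $|S|\le4$ to within $\xi$, a sufficiently large constant power of $\theta$.

*Step 1.* Suppose that every estimated covariance has magnitude at most $2\theta^2$. By Lemma 1, $(\gamma\rho_2)^2\le3\theta^2$, so $n\rho_2\le\epsilon$. Lemma 2 then justifies the first outcome. Otherwise $\rho_2\ge\theta^2$, and (5) gives $\rho_3\ge\theta^3$. In this case we carry out the next two steps for each label.

*Step 2.* At least three coordinates of $u$ have magnitude at least $\gamma\theta^3\ge2\theta^4$. Choose distinct $i,j,l$ to maximize the smallest magnitude of their three estimated covariances. Their true covariances then have magnitude at least $\theta^8$, and so does $u_i$. By Lemma 1,
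$$u_i^2=-\mu_{ij}\mu_{il}/\mu_{jl},\qquad u_k=-\mu_{ik}/u_i\quad(k\ne i).$$
Substitute the estimates and take the positive square root. This gives a vector $v$ with $\|v-\sigma u\|_\infty\le\xi/\theta^{O(1)}$ for an unknown sign $\sigma$.

*Step 3.* To find $\sigma$, suppose first that the fourth largest $|v_k|$ is at least $2\theta^6$, so that $\rho_4\ge\theta^6$. For a vector $t$ and $|S|=4$, define
$$\Delta_S(t)=\mu_S-5t^S+\sum_{k\in S}t_k\mu_{S\setminus k}.$$
Lemma 1 gives $\Delta_S(u)=0$ and $\Delta_S(-u)=-2a^S\Lambda_S$. By Theorem 3,
$$\max_S|\Delta_S(-u)|\ge2\gamma^4(\theta^6/n)^C\ge\theta^{7C+4}.$$
For small enough $\xi$, the member of $\{v,-v\}$ with the smaller estimated value of $\max_S|\Delta_S|$ is therefore the one close to $u$.

Otherwise $\gamma\rho_4\le3\theta^6$, so $2n\rho_4\le3\theta^5$. By Lemma 2, the coefficients of $f$ are within $3\theta^5$ of those of a literal or of a majority of three literals. A literal is excluded because $\rho_2\ge\theta^2$. The three attributes $T$ of the majority are those with the largest $|v_k|$, since $|u_k|\ge\gamma/4$ on $T$ and $|u_k|\le3\theta^5$ elsewhere.

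A majority of three literals has $\alpha^T\kappa_T=-1/32$. So $f$ has $\alpha^T\kappa_T\le-1/64$, and
$$u^T\mu_T=(a^T)^2\alpha^T\kappa_T\le-\gamma^6/64.$$
The estimate of $v^T\mu_T$ thus has sign $-\sigma$. □

We can now match Theorem 2.

**Theorem 4.** *Let $n\ge4$ and $\tau>0$. Suppose that the RCSAN process is unknown except for a bound $p\ge\bar p$.*

*(a) If $p<1/6$, then $\mathcal L_h$ is 4-RFA $(\bar p^2+1/4+\tau)$-learnable in time polynomial in $n$, $1/\tau$, $1/(1-6p)$ and $\log(1/\delta)$.*

*(b) If $p<1/4$, then $\mathcal L_h$ is 4-RFA $((1-\beta_n)/2+\tau)$-learnable in time polynomial in $n$, $1/\tau$, $1/(1-4p)$ and $\log(1/\delta)$.*

*Proof.* By (3), we may apply Lemma 5 with $\gamma=1-4p$. Let $\epsilon$ be the minimum of $\tau/(2n)$ and either $(1-6p)/7$ for part (a) or $(1-4p)/7$ for part (b).

Suppose that two vectors are returned. Their average $v$ satisfies $|v_i-(1-2\bar p_i)\alpha_i|\le\epsilon$. We finish as in Theorem 2 of [1]. With $W=\sum_i\alpha_i^2\ge1/2$, Parseval's identity gives
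$$E[(f-v\cdot x)^2]\le1-W+4\bar p^2W+3n\epsilon\le\tfrac12+2\bar p^2+3n\epsilon.$$
By (1) we obtain error at most $\bar p^2+1/4+\tau$. This suffices for (b) as well, since $\bar p^2+1/4<5/16\le(1-\beta_n)/2$ when $n\ge4$.

Suppose instead that $f$ is reported to be within $\epsilon$ of some literal $\sigma x_k$. Estimate each $c_i$ to within $\epsilon$, obtaining $\tilde c_i$. By (3),
$$\sigma\tilde c_k\ge1-4p-3\epsilon,\qquad |\tilde c_i|\le2p+3\epsilon\quad(i\ne k).$$
In part (a) the first bound exceeds the second. The estimate of largest magnitude therefore identifies the literal, and we output it.

In part (b) the first bound is still positive. Output the majority of the $n$ literals $\mathrm{sign}(\tilde c_i)x_i$, taking $\mathrm{sign}(0)=1$ and breaking tied votes at random. This hypothesis has correlation $\beta_n$ with each of those literals, one of which is $\sigma x_k$. Its error is at most $(1-\beta_n)/2+\epsilon$. □

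Combining Theorems 2 and 4 gives the thresholds.

**Corollary 1.** *Let $4\le k\le n$. The infimum of the $\phi$ for which $\mathcal L_h$ is $k$-RFA $\phi$-learnable despite every RCSAN process with $\bar p\le p$ is*

- *at most $p^2+1/4$, if $p<1/6$;*
- *exactly $(1-\beta_n)/2=1/2-(1+o(1))/\sqrt{2\pi n}$, if $1/6\le p<1/4$;*
- *exactly $1/2$, if $p\ge1/4$.*

The sharp threshold does not depend on measuring noise by an average. Suppose instead that every individual rate is at most $q<1/2$. Lemma 5 applies with $\gamma=1-2q$, and the two bounds on $\tilde c$ become $1-2q-3\epsilon$ and $q+3\epsilon$. The error bound of part (a) then holds for every fixed $q<1/3$. The first construction in Theorem 2 has $q=1/3$.

### 5.2 Three Attributes

Fourth moments were used only in Step 3. When the noise is a small constant they can be avoided, because functions with no influential attribute are all skewed in the same direction.

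**Lemma 6.** *There is an absolute constant $\eta_0\in(0,1]$ such that, if $f\in\mathcal L_h$ has $\rho_1\le\eta_0$ and $\|t-\alpha\|_2\le\eta_0$, then $\sum_{|T|=3}t^T\kappa_T\ge1/60$.*

*Proof.* Let $c=\sqrt{2/\pi}$. It suffices to show that, along any sequence with $\rho_1\to0$ and $\|t-\alpha\|_2\to0$, the sum tends to $c^4(2c^2-1)/6>1/60$. Normalize $\|w\|_2=1$. We first show that $\|\alpha-cw\|_2\to0$. This is known in quantitative form [17], and we include the short qualitative argument.

Suppose that $\omega=\max_i|w_i|$ is attained at $i=1$. The other attributes can be divided into $M\le4/\omega^2+1$ blocks, each of which is a single attribute or has total squared weight at most $\omega^2/2$. The weighted sum of a block is symmetric, and by Chebyshev's inequality it has magnitude at most $\omega$ with probability at least $1/2$. So with probability at least $4^{-M}$, every block sum has magnitude at most $\omega$ and does not share the sign of the running total. The final total then has magnitude at most $\omega$, with equality excluded because $w\cdot x\ne0$. Hence $|\alpha_1|\ge4^{-M}$, and it follows that $\omega\to0$.

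Let $L=w\cdot x$. The central limit theorem and the bound $E[L^4]\le3$ give $\alpha\cdot w=E|L|\to c$ and $E|L|^3\to2c$. In particular $\|\alpha\|_2$ is bounded below, so the same reasoning applies to $\alpha\cdot x$:
$$\|\alpha\|_2^2=E[f(x)\,\alpha\cdot x]\le E|\alpha\cdot x|=(c+o(1))\|\alpha\|_2.$$
Together these imply $\|\alpha-cw\|_2\to0$.

Now use the identity $6\sum_Tv^T=(\sum_iv_i)^3-3(\sum_iv_i)(\sum_iv_i^2)+2\sum_iv_i^3$. With $v_i=w_ix_i$ it gives
$$6\sum_Tw^T\hat f(T)=E|L|^3-3E|L|+2\sum_iw_i^3\alpha_i\to-c.$$
With $v_i=w_i\alpha_i$ it gives $6\sum_Tw^T\alpha^T\to c^3$. So $\sum_T(cw)^T\kappa_T\to c^3(2c^3-c)/6$. Finally, $\sum_T\kappa_T^2\le9$ and $\sum_T(t^T-(cw)^T)^2\to0$. By Cauchy–Schwarz, $cw$ may be replaced by $t$. □

**Theorem 5.** *There is an absolute constant $p_0>0$ such that, for $n\ge4$ and $\tau>0$, $\mathcal L_h$ is 3-RFA $(\bar p^2+1/4+\tau)$-learnable in time polynomial in $n$, $1/\tau$ and $\log(1/\delta)$, despite any unknown RCSAN process with $\bar p\le p_0$.*

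*Proof.* Let $p_0=\eta_0/12$. Use the algorithm of Theorem 4(a) with $p=p_0$, replacing Step 3 of Lemma 5 as follows.

If some $|v_i|\ge5p_0$, then $|\alpha_i|\ge|u_i|\ge4p_0$. By (3),
$$\mathrm{sign}(\alpha_i)\,c_i\ge4p_0(1-2p_0)-2p_0\ge p_0.$$
An estimate of $c_i$ then gives the sign of $u_i$, and hence $\sigma$.

Otherwise all $|u_i|\le6p_0$, and since all $a_i\ge1/2$ we have $\rho_1\le\eta_0$. The vector $t_i=a_i^2\alpha_i$ satisfies $\|t-\alpha\|_2\le8p_0\le\eta_0$. By Lemmas 1 and 6,
$$\sum_Tu^T\mu_T=\sum_Tt^T\kappa_T\ge1/60.$$
So the estimate of $\sum_Tv^T\mu_T$ has sign $\sigma$. Only moments of order at most three have been used. □

## 6 Further Work

The noise rate up to which a constant advantage is possible is $\Theta(1/\sqrt n)$ with one or two attributes per example, and $1/6$ with four or more. With three, we have shown only that it lies between $p_0$ and $1/6$. Is it $1/6$? The natural obstruction would be two monotone members of $\mathcal L_h$ whose normalized third moments $\kappa_T/\alpha^T$ are negatives of one another.

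We have not tried to optimize the error below the threshold, and we do not claim that $\bar p^2+1/4$ is best possible there. It would also be useful to know the best exponent in Theorem 3, which governs the running time.

Finally, Lemma 1 uses both the independence of the flips and the vanishing of the even Fourier coefficients. What are the exact thresholds for linear threshold functions that are not homogeneous, or for noise that may consult several attributes?
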